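# Beating the Cutting-Plane Bound in Environment Design When the Agent's Costs Can Be Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

In environment design, an interested party learns how to influence an agent by changing its environment and watching its decisions. For a myopic agent that solves a known linear program with $d$ unknown costs, the method of Zhang, Chen and Parkes [2009a] guarantees one bit of accuracy in order $d$ rounds. We show that this dependence on dimension can be avoided when exploratory changes are large enough to offset the agent's costs. If the feasible polytope has $m$ facets and asymmetry $s$, then $O(s\log m)$ rounds per bit suffice, for every goal function. For centrally symmetric polytopes this is $O(\log m)$. The bound is optimal up to a factor $O(\log^2 m)$ on every two-level polytope, including bipartite matching polytopes and path polytopes of acyclic networks. With unrestricted changes, we also determine the worst case over all $d$-dimensional polytopes: it is $(1+o(1))\,d/\log_2 d$ rounds per bit in the limit of high accuracy. Finally, we show that when costs cannot be offset, even a symmetric program with $O(d)$ constraints can require $\Omega(d/\log d)$ rounds per bit.

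## 1 Introduction

A regulator wants the smallest subsidy that moves a factory to a cleaner production plan. A platform wants the cheapest bonuses that lead a dispatcher to a given assignment. Each faces an agent with thousands of private cost coefficients, and each experiment takes a full planning period. A method that needs more experiments than coefficients is of little use to them.

Zhang, Chen and Parkes [2009a] formalized such problems as *environment design*. For an agent that solves a linear program (LP), they cut the set of candidate cost vectors through its centroid. Each round removes a constant fraction of the volume, so their bound is proportional to $d\log(1/\epsilon)$ for accuracy $\epsilon$ in dimension $d$. This analysis credits each observation with about one bit. Yet the agent reveals an entire solution to its LP. How much can be learned from it?

In this paper, we study this question for an interested party that, while exploring, can cancel any candidate cost vector. The final change may be subject to any admissibility condition. We obtain four results.

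1. The dimension can be replaced by $s\log m$, where $m$ counts the facets of the feasible polytope and $s\in[2,d+1]$ measures its asymmetry (Theorem 1). For bounded $s$ and polynomially many constraints, this is an exponential improvement in $d$. Our estimate of the costs remains valid if the agent only approximates its optimum.
2. With unrestricted changes, every polytope allows $(1+o(1))\,d/\log_2 d$ rounds per bit in the limit of high accuracy, and the simplex requires this many (Theorem 3).
3. The power to offset costs matters. In one family of problems, enlarging the range of exploratory changes by half reduces the rounds per bit from $\Omega(d/\log d)$ to $O(\log d)$ (Theorem 4).
4. On each two-level polytope, the optimal number of rounds per bit is $s$, up to a factor $O(\log m)$ in either direction (Theorem 5).

All lower bounds are for deterministic strategies.

### 1.1 Related work

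Active indirect elicitation was introduced for Markov decision processes [Zhang and Parkes, 2008; Zhang *et al.*, 2009b]. The closest result to ours is Theorem 7 of Zhang *et al.* [2009a], which needs less power during exploration and more rounds. Bhaskar *et al.* [2014] and Roth *et al.* [2016] induce target behavior in nonlinear models with polynomially many queries. For black-box convex optimization, order $d$ queries per bit are necessary [Nemirovski and Yudin, 1983], so any improvement must use knowledge of the agent's constraints.

Amin *et al.* [2017] identify a reward function in $O(\log(1/\epsilon))$ rounds when the experimenter also chooses the dynamics. Here the feasible set is given and cannot be changed. In online inverse optimization [Bärmann *et al.*, 2017; Gupta *et al.*, 2026], the learner predicts decisions on feasible sets it does not control, and does not alter costs.

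Our methods have several sources. Theorem 1 combines multiplicative weights [Freund and Schapire, 1997], the width analysis of Plotkin *et al.* [1995], and restarts for sharp functions (see [Roulet and d'Aspremont, 2017]). Mirrokni *et al.* [2017] use related methods to approximate a known point by few vertices. Theorem 2 uses the martingale approach to uniform convexity [Pisier, 1975]. Theorem 3 uses a covering argument in the spirit of the polytopal Sperner lemma [De Loera *et al.*, 2002], and discards thin directions as do Lobel *et al.* [2018]. Theorem 5 uses the isolation argument of Mulmuley *et al.* [1987].

## 2 The Elicitation Problem for an LP Agent

### 2.1 Problem setup

The agent chooses a decision $x$ from a known polytope $P\subset\mathbb R^d$ with $m$ facets. We take $P$ to be full-dimensional; equality constraints are handled by working in its affine hull. The agent's cost vector $c$, which includes any existing external costs, lies in a known compact convex set $\mathcal I$.

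In each round the interested party picks a change $\Delta\in\mathbb R^d$ and observes a minimizer of $(c+\Delta)\cdot x$ over $P$. The agent is myopic and breaks ties arbitrarily. We say that *costs can be offset* if every $\Delta\in-\mathcal I$ may be used during exploration.

We measure a cost vector by how much it can matter to the agent:
$$\|h\|=\max_{x\in P}h\cdot x-\min_{x\in P}h\cdot x .$$
The interested party knows $c_0\in\mathcal I$ and $R$ with $\|c-c_0\|\le R$.

**Definition 1.** Let $\sigma_i$ be the affine function that vanishes on facet $i$ and has maximum $1$ on $P$. The *asymmetry* $s$ of $P$ is given by
$$\frac1s=\max_{x\in P}\min_i\sigma_i(x).$$
A *center* $z$ is a point that attains the maximum.

Both can be computed by linear programming. The number $s-1$ is Minkowski's measure of asymmetry. It is classical that $2\le s\le d+1$, and that $s=2$ exactly when $P$ is symmetric about $z$ (see [Belloni and Freund, 2008]).

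Define functions $u_i$, vectors $a_i$ and a convex function $g$ by
$$u_i(x)=\frac{\sigma_i(x)}{\sigma_i(z)}=1+a_i\cdot(x-z),\qquad g(h)=\max_{x\in P}h\cdot(z-x).$$
On $P$ we have $0\le u_i\le s$. We write $u=(u_1,\dots,u_m)$. The quantity $g(h)$ is what an agent with costs $h$ saves by optimizing instead of choosing $z$.

**Lemma 1.** *For every $h\in\mathbb R^d$ and $r>0$:*

*(i) $g(h)\le\|h\|\le s\,g(h)$;*

*(ii) if $g(h)\le r$, then $h=r\sum_i w_ia_i$ for some probability vector $w$.*

*Proof.* We have $\|h\|=g(h)+g(-h)$, and both terms are nonnegative. For $x\in P$, the point $x'=z-(x-z)/(s-1)$ has $u_i(x')=1-(u_i(x)-1)/(s-1)\ge0$, so it lies in $P$. Hence $g(-h)\le(s-1)g(h)$, which proves (i).

The set $P-z=\{y:-a_i\cdot y\le1\text{ for all }i\}$ is bounded, so its polar is the convex hull of the vectors $-a_i$. The hypothesis of (ii) says that $-h/r$ lies in this polar. □

### 2.2 From estimates to designs

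Let $\mathcal G(x,\Delta)$ be any bounded goal function, and fix any set of admissible pairs $(x,\Delta)$. A pair is *$\epsilon$-robust for $c$* if $x$ is the unique optimum for $c'+\Delta$ whenever $\|c'-c\|\le\epsilon$. Let $\mathcal G_\epsilon(c)$ be the supremum of $\mathcal G$ over admissible $\epsilon$-robust pairs.

**Lemma 2.** *Suppose that $\|c-\hat c\|\le\epsilon$ and that some admissible pair is $2\epsilon$-robust for $c$. If $(x,\Delta)$ is admissible, is $\epsilon$-robust for $\hat c$, and has value at least $\mathcal G_\epsilon(\hat c)-\kappa$, then $\Delta$ induces $x$ and achieves value at least $\mathcal G_{2\epsilon}(c)-\kappa$.*

*Proof.* The $\epsilon$-ball around $\hat c$ contains $c$ and lies in the $2\epsilon$-ball around $c$. □

Thus an estimate of $c$, followed by one static optimization, gives a guarantee of the form used by Zhang *et al.* [2009a]. The static problem may be computationally hard for complex goals, but it takes no further rounds. If robustness is measured with hypercubes, the ratio between the two norms enters our bounds only inside a logarithm.

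Conversely, a simple goal already requires estimating $c$. Suppose we wish to induce a vertex $x_T$ while minimizing $\Delta\cdot(z-x_T)$, the bonus for $x_T$ relative to the center. Every inducing change satisfies
$$\Delta\cdot(z-x_T)=g(c+\Delta)-c\cdot(z-x_T).$$
By scaling $c+\Delta$, we can make $g(c+\Delta)$ arbitrarily small, or of order $\epsilon$ if robustness is required. A change within $\kappa$ of the infimum therefore has $\|c+\Delta\|\le s\kappa$.

### 2.3 The rate of elicitation

**Definition 2.** Let $N_P(B)$ be the least number of rounds in which a deterministic strategy with unrestricted changes can estimate every $c$ with $\|c\|\le R$ to within $2^{-B}R$. The number of *rounds per bit* is
$$\rho(P)=\lim_{B\to\infty}N_P(B)/B .$$

Scaling $c+\Delta$ does not change the optimal decisions, so $N_P$ does not depend on $R$. Recentering at an estimate shows that $N_P$ is subadditive, so the limit exists.

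If $P$ has $n$ vertices, an agent that always chooses a vertex produces at most $n^N$ histories in $N$ rounds. Comparing volumes of balls gives
$$\rho(P)\ge d/\log_2 n. \tag{1}$$

## 3 Solving the Dynamic Problem

### 3.1 A bound without the dimension

By Lemma 1, the error in an estimate is a combination of prices on the slacks of the agent's constraints. Algorithm 1 subsidizes each slack and lowers the subsidy on those the agent uses. It pays slightly less than its current guess at the prices. This makes the bound linear in $s$ rather than quadratic.

The algorithm does not need exact optimization.

**Definition 3.** For $0<\alpha\le1$, an agent is *$\alpha$-rational* if its decision $x\in P$ always satisfies $(c+\Delta)\cdot(z-x)\ge\alpha\,g(c+\Delta)$.

The exact agent has $\alpha=1$. The definition also covers an agent that optimizes over an unknown subset of $P$, such as its integer points, provided the convex hull of that subset contains $z+\alpha(P-z)$.

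Set
$$\beta=\alpha/4,\qquad \eta=2\beta/s,\qquad T=\lceil 8s\ln m/\alpha^2\rceil .$$
For a closed convex set $W$ of probability vectors, let $\mathrm{proj}_W(q)$ minimize the relative entropy $\mathrm{KL}(p\,\|\,q)$ over $p\in W$. We use the standard fact that $\mathrm{KL}(w\,\|\,\mathrm{proj}_W(q))\le \mathrm{KL}(w\,\|\,q)$ for all $w\in W$ [Csiszár, 1975].

**Algorithm 1** Elicitation by subsidizing slack

```
procedure ELICIT(c_0, R, ε)
    ĉ ← c_0;  r ← R
    while s·r > ε do
        ĉ ← HALVE(ĉ, r);  r ← r/2
    return ĉ

procedure HALVE(ĉ, r)
    W ← {probability vectors p : ĉ + r Σ_i p_i a_i ∈ I}
    p ← proj_W(uniform vector)
    for t = 1, ..., T do
        c_t ← ĉ + (1 − β) r Σ_i p_i a_i
        Apply the change Δ = −c_t and observe x_t
        q_i ← p_i exp(−η u_i(x_t)) for all i;  normalize q
        p ← proj_W(q)
    return (c_1 + ... + c_T)/T
```

**Theorem 1.** *Suppose costs can be offset, the agent is $\alpha$-rational for a known $\alpha$, and $0<\epsilon\le R$. Algorithm 1 uses only changes in $-\mathcal I$ and returns $\hat c$ with $\|c-\hat c\|\le\epsilon$ after at most*
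$$\Big\lceil \frac{8s\ln m}{\alpha^2}\Big\rceil\,\Big\lceil\log_2\frac{sR}{\epsilon}\Big\rceil$$
*rounds. In particular, $\rho(P)\le\lceil 8s\ln m\rceil$.*

*Proof.* We show that $\hat c\in\mathcal I$ and $g(c-\hat c)\le r$ hold whenever the loop condition is tested. They hold initially, and at termination they give the result by Lemma 1(i).

Consider one call to HALVE. By Lemma 1(ii), $c=\hat c+r\sum_iw_ia_i$ for a probability vector $w$. Since $c\in\mathcal I$, we have $w\in W$. Let $p_t$ be the vector used in round $t$. Each $c_t$ lies between $\hat c$ and $\hat c+r\sum_ip_{t,i}a_i$, so each $c_t$, and hence their average $\bar c$, lies in $\mathcal I$.

Because $a_i\cdot(z-x)=1-u_i(x)$, Definition 3 gives
$$\alpha\,g(c-c_t)\le(c-c_t)\cdot(z-x_t)=r\big[\beta+(1-\beta)\,p_t\cdot u(x_t)-w\cdot u(x_t)\big]. \tag{2}$$

For $0\le y\le\eta s=2\beta$ we have $e^{-y}\le1-y+y^2/2\le1-(1-\beta)y$. Therefore
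$$\begin{aligned}
\mathrm{KL}(w\|p_{t+1})-\mathrm{KL}(w\|p_t)&\le\eta\,w\cdot u(x_t)+\ln\sum_ip_{t,i}e^{-\eta u_i(x_t)}\\
&\le-\eta\big[(1-\beta)\,p_t\cdot u(x_t)-w\cdot u(x_t)\big].
\end{aligned}$$
Relative entropy is nonnegative, and $\mathrm{KL}(w\|p_1)\le\ln m$. Hence the last bracket, summed over $t$, is at most $(\ln m)/\eta$. Averaging (2) and using the convexity of $g$, we obtain
$$g(c-\bar c)\le\frac r\alpha\Big(\beta+\frac{s\ln m}{2\beta T}\Big)\le\frac r2 .$$
This restores the invariant. □

For an exact agent, Lemma 2 turns Theorem 1 into a design guarantee for every goal function. Each round solves one convex program. If changes are unrestricted, we can take $W$ to be all probability vectors, and a round costs $O(md)$ operations.

The factor $\log m$ cannot be dropped. The cross-polytope has $s=2$, $m=2^d$ and $n=2d$, so (1) gives $\rho=\Omega(\log m/\log\log m)$. Also, (1) and Theorem 1 imply $d\le\lceil8s\ln m\rceil\log_2n$ for every polytope. For $s=2$ this recovers the inequality of Figiel *et al.* [1977] between the numbers of facets and vertices.

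### 3.2 The centroid rule

On symmetric polytopes, the centroid is on average a much better guess than the volume argument suggests. From here on the agent is exact.

**Theorem 2.** *Let $P$ be centrally symmetric with $d\ge2$, and let $c$ be uniform on a convex body $\mathcal I$. Let $M_t$ be the centroid of the cost vectors consistent with the first $t$ observations, and use the change $-M_t$ in round $t+1$. Then for $\epsilon\le R/2$, we have $\mathbb E\|c-M_t\|\le\epsilon$ after $t=O(\log m\cdot\log(R/\epsilon))$ rounds.*

*Proof.* Here $g=\|\cdot\|/2$ is a norm and $g(a_i)=1$. Ties have probability zero. So, given the history $\mathcal H_t$, the vector $c$ is uniform on a convex body and $M_t=\mathbb E[c\mid\mathcal H_t]$.

Put $E_t=\mathbb E\,g(c-M_t)$. The next decision satisfies $(c-M_t)\cdot(z-x_{t+1})=g(c-M_t)$. Conditioning on $\mathcal H_{t+1}$ gives
$$E_t=\mathbb E\big[(M_{t+1}-M_t)\cdot(z-x_{t+1})\big]\le\mathbb E\,g(M_{t+1}-M_t). \tag{3}$$

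By Lemma 1(ii), we can write $c-M_0=\sum_iw_ia_i$, with $w\ge0$ measurable in $c$ and $\|w\|_1=g(c-M_0)$. Let $W_t=\mathbb E[w\mid\mathcal H_t]$ and $q=1+1/\ln m$. Then
$$g(M_{t+1}-M_t)\le\|W_{t+1}-W_t\|_1\le3\|W_{t+1}-W_t\|_q .$$
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [Ball *et al.*, 1994]. Since $W_t$ is a martingale, for every $L$ we get
$$(q-1)\sum_{t<L}\mathbb E\|W_{t+1}-W_t\|_q^2\le\mathbb E\|W_L\|_q^2\le\mathbb E\,g(c-M_0)^2\le CE_0^2 .$$
The last step is Borell's inequality: for a log-concave random vector, the second moment of any norm is at most an absolute constant $C$ times its squared mean [Borell, 1974].

With (3), this gives $\sum_{t<L}E_t^2\le9C(\ln m)E_0^2$. The triangle and Jensen inequalities give $E_L\le2E_t$ for $t\le L$. Hence $E_L\le E_0/2$ when $L=\lceil144C\ln m\rceil$. We have $E_0\le R$, and we repeat the argument conditionally on the history after each block of $L$ rounds. □

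### 3.3 The worst case over all polytopes

When $s$ is close to $d$, Theorem 1 gives no improvement. Even then, order $d$ rounds per bit are never necessary.

**Theorem 3.** *Every $d$-dimensional polytope satisfies*
$$\rho(P)\le\sum_{k=1}^d\frac1{\log_2(k+1)},$$
*and a simplex satisfies $\rho(P)\ge d/\log_2(d+1)$. Thus the supremum of $\rho$ over $d$-dimensional polytopes is $(1+o(1))\,d/\log_2d$.*

The strategy uses unrestricted changes, and we make no claim about its running time. The idea is that $k$ degrees of freedom in the change suffice to divide the candidates among $k+1$ decisions.

In this section $|\cdot|$, balls and widths are Euclidean. We use two elementary facts about a convex body $K$ of dimension $k$.

* **(F1)** If $K$ has width at least $\omega$ in every direction, a slab of width $h$ contains at most a fraction $kh/\omega$ of its volume. Indeed, a section of area $A$ spans two cones in $K$ of total volume at least $A\omega/k$.
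* **(F2)** If $K$ has a chord of length $\ell$, its projection along that chord has volume at most $k\,\mathrm{vol}(K)/\ell$. This follows by the same argument after Steiner symmetrization.

For a subspace $V$, a convex body $K\subset V$, a tolerance $\tau>0$, a vertex $x$ and $y\in V$, define the convex set
$$C_x(y)=\Big\{v\in K:\ (v+y)\cdot x\le\min_{x'\in P}(v+y)\cdot x'+\tau\Big\}.$$

**Lemma 3.** *For each $\gamma>0$ there is $\Gamma=\Gamma(P,\gamma)$ with the following property. If $\dim V=k\ge1$ and $K$ has width at least $\Gamma\tau$ in every direction of $V$, then some $y\in V$ satisfies*
$$\mathrm{vol}\,C_x(y)\le\Big(\frac1{k+1}+\gamma\Big)\mathrm{vol}\,K\quad\text{for every vertex }x.$$

*Proof.* Let $\mu$ be the uniform distribution on $K$, and let $\Pi$ be the orthogonal projection onto $V$. Define
$$\phi_x(y)=\max\Big\{0,\ \mu(C_x(y))-\frac1{k+1}-\gamma\Big\}.$$
This is continuous in $y$, because the volume of $C_x(y)$ is that of the intersection of $K+y$ with a fixed set. Call $x$ *heavy at $y$* if $\phi_x(y)>0$. If the lemma fails, every $y$ has a heavy vertex, and
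$$F(y)=\frac{\sum_x\phi_x(y)\,\Pi x}{\sum_x\phi_x(y)}$$
is a continuous map from $V$ to $\Pi P$. We show that its image is both large and small.

*The image contains the interior of $\Pi P$.* Let $q$ be an interior point, at distance $\zeta>0$ from the boundary. If $v\in C_x(y)$, then $(v+y)\cdot(\Pi x-q)\le-\zeta|v+y|+\tau$. As $K$ and $P$ are bounded, $y\cdot(\Pi x-q)<0$ for every heavy $x$ once $|y|$ is large. So $y\cdot(F(y)-q)<0$ on a large sphere. By Brouwer's theorem, $F(y)=q$ somewhere inside it.

*The image lies in a few thin slabs.* By inclusion–exclusion, among any $k+1$ vertices heavy at $y$ there are two with $\mu(C_x(y)\cap C_{x'}(y))\ge2\gamma/k$. On this intersection, $|(v+y)\cdot\Pi(x-x')|\le\tau$. Fact (F1) then gives
$$|\Pi x-\Pi x'|\le\frac{k^2}{\gamma\Gamma}\le\nu:=\frac{d^2}{\gamma\Gamma}.$$
Take a maximal set of heavy vertices whose projections are pairwise more than $\nu$ apart. It has at most $k$ members, and $F(y)$ is within $\nu$ of the convex hull of their projections. That hull lies in an affine hyperplane of $V$. Thus the image of $F$ is covered by $n^k$ slabs of width $2\nu$.

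If $P$ contains a ball of radius $r_0$, then $\Pi P$ contains a $k$-dimensional ball of that radius. By (F1), the slabs cover at most a fraction $dn^d\nu/r_0$ of it. This is a contradiction when $\Gamma>d^3n^d/(\gamma r_0)$. □

*Proof of Theorem 3.* The lower bound is (1). For the upper bound, fix $\gamma\in(0,1/2)$ and $\delta>0$. Let $D$ be the diameter of $P$, and let $R'$ be a known bound on $|c|$. Set
$$\delta_d=\delta,\qquad\tau_k=2D\delta_k,\qquad\delta_{k-1}=\delta_k+\Gamma\tau_k .$$

The strategy runs in stages $k=d,\dots,1$. In stage $k$ it keeps a vector $\hat c$, a $k$-dimensional subspace $V$ and a convex body $K\subset V$. The invariant is that
$$c=\hat c+v+\xi,\qquad v\in V,\quad|\xi|\le\delta_k,$$
and that $K$ contains the ball of radius $\delta$ in $V$ around $v$. Initially $\hat c=0$, $V=\mathbb R^d$, and $K$ is the ball of radius $R'+\delta$ around the origin.

While $K$ has width at least $\Gamma\tau_k$ in every direction, take $y$ from Lemma 3 with $\tau=\tau_k$ and apply $\Delta=y-\hat c$. Let $x$ be a vertex of the smallest face containing the observed decision, so that $x$ is optimal too. Replace $K$ by $C_x(y)$. If $v'\in V$ and $|v'-v|\le\delta$, then $v'+y$ is within $2\delta_k$ of $c+\Delta$. Hence $x$ is within $\tau_k$ of optimal for $v'+y$, and the invariant is preserved.

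The volume of $K$ falls geometrically and is bounded below, so eventually $K$ has width less than $\Gamma\tau_k$ along some unit vector $e\in V$. Then choose any $v_0\in K$, add $(v_0\cdot e)e$ to $\hat c$, replace $V$ by $V\cap e^\perp$, and project $K$ onto it. The invariant now holds for $k-1$. After the last stage,
$$|c-\hat c|\le\delta_0=(1+2D\Gamma)^d\delta .$$

It remains to count the rounds. Let $T_k$ be their number in stage $k$, and put
$$\ell_k=-\log_2\Big(\frac1{k+1}+\gamma\Big),\qquad L=\log_2\frac{2d(R'+\delta)}{\delta},\qquad U=\frac{\mathrm{vol}_k(K)}{\delta^k}.$$
At the start of stage $j$ we have $U\le(2(R'+\delta)/\delta)^j$. Each round of stage $k$ multiplies $U$ by at most $2^{-\ell_k}$. Each projection multiplies it by at most $d$, by (F2) with a chord of length $2\delta$. After the last round of stage 1, $U\ge1$. Therefore
$$\sum_{k\le j}T_k\ell_k\le jL\qquad\text{for every }j.$$
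The weights $1/\ell_k$ are positive and decreasing, so summation by parts gives $\sum_kT_k\le L\sum_k1/\ell_k$.

For $B$ bits of accuracy we can choose $\delta$ so that $L=B+O(1)$, with a constant that depends on $P$ and $\gamma$. Let $B\to\infty$ and then $\gamma\to0$. □

### 3.4 When costs cannot be offset

An interested party that cannot offset costs may be unable to move the agent off one face of $P$. That face need not share the symmetry of $P$.

For $d\ge3$ and $k=d-1$, let
$$P=\Big\{(x,t)\in\mathbb R^k\times\mathbb R:\ |t|\le7k,\ \ \Big|x_j-\frac t{7k}\Big|\le1\ \text{ for all }j,\ \ \Big|\sum_jx_j\Big|\le1\Big\},$$
and let $\mathcal I=[0,1]^k\times\{-3\}$. This polytope is centrally symmetric and has at most $2d+2$ facets. The goal is to induce $(0,7k)$ with a change in $[-2,2]^d$ that minimizes $\sum_{j\le k}\Delta_j$ to within $\kappa\in(0,1)$.

**Theorem 4.** *In this problem, if exploratory changes must lie in $[-2,2]^d$, every deterministic strategy needs at least $(d-1)\log(1/\kappa)/\log d$ rounds. If they may lie in $[-3,3]^d$, then $O(\log d\cdot\log(d/\kappa))$ rounds suffice.*

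*Proof.* Let $\Delta\in[-2,2]^d$. Consider a feasible point with $\theta=1-t/(7k)>0$, so that each $x_j\ge-\theta$. Raise the negative coordinates to zero, lower the positive ones by at most $k\theta$ in total to restore $\sum_jx_j\le1$, and raise $t$ to $7k$. The result is feasible. The moves in $x$ cost at most $3\cdot2k\theta$, and the move in $t$ saves at least $7k\theta$. So the agent always stays on the face $t=7k$, which is the simplex $\{x\ge0,\ \sum_jx_j\le1\}$ with $d$ vertices.

The target is optimal exactly when $c_j+\Delta_j\ge0$ for all $j\le k$. A successful change thus has $0\le c_j+\Delta_j\le\kappa$ for all $j\le k$, and it serves a set of cost vectors of volume at most $\kappa^k$. An agent that chooses vertices produces at most $d^N$ histories in $N$ rounds. Hence $d^N\kappa^k\ge1$.

For the second claim, note that $-\mathcal I\subset[-3,3]^d$. Apply Theorem 1 with $s=2$, $R=4k$ and $\epsilon=\kappa/(3k)$. Since $P$ contains the simplex above, $|c_j-\hat c_j|\le\epsilon$ for $j\le k$. The change with $\Delta_j=2\epsilon-\hat c_j$ for $j\le k$ and $\Delta_d=0$ succeeds. □

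## 4 Application: Planning and Network Models

Consider a planning problem with constraints $Ax=b$ and $l\le x\le \bar u$ on $J$ variables. Suppose some feasible plan keeps every variable at least a fraction $\varphi$ of its range away from both bounds. Then $s\le1/\varphi$ and $m\le2J$. By Theorem 1, $O(\varphi^{-1}\log(2J))$ rounds per bit suffice when costs can be offset, whatever the matrix $A$.

For many combinatorial models, asymmetry also gives a lower bound. A polytope is *two-level* if each $\sigma_i$ takes only the values $0$ and $1$ at vertices. This includes every polytope $\{x\in[0,1]^J:Ax=b\}$ with $A$ totally unimodular and $b$ integral.

**Theorem 5.** *Every two-level polytope satisfies*
$$\frac{s}{7\log_2m}\le\rho(P)\le\lceil8s\ln m\rceil .$$

The intuition is that a decision says little about the price of a constraint it leaves tight, and every decision leaves most constraints tight under a suitable weighting.

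*Proof.* The upper bound is Theorem 1. For the lower bound, Definition 1 and the minimax theorem give a probability vector $\lambda$ with
$$\sum_i\lambda_i\sigma_i(x)\le1/s\qquad\text{for all }x\in P. \tag{4}$$

Consider costs $c=\sum_iy_i\nabla\sigma_i$. Up to a constant, the agent minimizes $f_y(x)=\Delta\cdot x+\sum_iy_i\sigma_i(x)$. An adversary maintains a box $\prod_i[l_i,l_i+\omega_i]$ of vectors $y$, all consistent with the history. It starts from $[0,R/m]^m$. Since $\|\nabla\sigma_i\|=1$, this ensures $\|c\|\le R$.

Given a change $\Delta$, draw each $y_i^\circ$ independently and uniformly from $[l_i,l_i+\omega_i/m]$. Let $\gamma_i$ be the absolute difference between the minima of $f_{y^\circ}$ over vertices with $\sigma_i=1$ and over vertices with $\sigma_i=0$. With the other coordinates fixed, $\gamma_i$ is the distance from $y_i^\circ$ to a constant. So $\gamma_i\le\omega_i/(4m^2)$ has probability at most $1/(2m)$, and we can fix $y^\circ$ such that
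$$\gamma_i>\omega_i/(4m^2)\qquad\text{for all }i.$$
The adversary answers with a vertex $x$ that minimizes $f_{y^\circ}$. It replaces interval $i$ by the subinterval
$$[y_i^\circ,\ l_i+\omega_i]\ \text{ if }\sigma_i(x)=0,\qquad[y_i^\circ,\ y_i^\circ+\omega_i/(4m^3)]\ \text{ if }\sigma_i(x)=1 .$$

We check that $x$ is uniquely optimal throughout the new box. For another vertex $x'$, let $S=\{i:\sigma_i(x)=1,\ \sigma_i(x')=0\}$. This set is nonempty, because some facet contains $x'$ but not $x$. For each $i\in S$ we have $f_{y^\circ}(x')-f_{y^\circ}(x)\ge\gamma_i$. Raising a coordinate outside $S$ cannot reduce this difference. So every $y$ in the new box satisfies
$$f_y(x')-f_y(x)>\max_{i\in S}\frac{\omega_i}{4m^2}-\sum_{i\in S}\frac{\omega_i}{4m^3}\ge0 .$$

Now consider the potential $\sum_i\lambda_i\log_2(1/\omega_i)$. By (4) and $2\le s\le m$, one round increases it by at most
$$\log_2\frac m{m-1}+\frac{\log_2(4m^3)}s\le\frac2m+\frac{2+3\log_2m}{s}\le\frac{7\log_2m}s .$$
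To guarantee error at most $2^{-B}R$, a strategy must make every $\omega_i\le2^{1-B}R$, since the box contains two cost vectors at distance $\omega_i$. The potential must therefore rise by at least $B-\log_2(2m)$. Dividing by $B$ and letting $B\to\infty$ gives the bound. □

The asymmetry often has a direct meaning.

* **Assignment.** For perfect matchings in a $k$-regular bipartite graph with $k\ge2$, we have $s=k$, however large the graph.
* **Routing.** Consider source–sink paths in an acyclic network in which every edge lies on such a path. If $k\ge2$ is the least number of paths that cover all edges, then $s=k$.

In both cases every facet has the form $x_e=0$. The average of $k$ solutions that cover all edges shows that $s\le k$. Conversely, there are $k$ edges of which no solution uses two: those at one node in the first case, and those given by Dilworth's theorem in the second. One of them has $z_e\le1/k$, and Lemma 1(i), applied to a unit cost on that edge, gives $s\ge k$.

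## 5 A Game-theoretic Interpretation

A call to HALVE is repeated play of a zero-sum game. The interested party chooses $p$, the agent chooses $x$, and the agent's payoff is the bracket in (2). The choice $p=w$ holds this payoff to at most $\beta$. The interested party does not know $w$, but $w$ appears only in a term that does not depend on $p$. It can therefore run a no-regret rule without ever observing a payoff. Once the agent can gain little by optimizing, it is nearly indifferent among its decisions, and the change that makes it so reveals its costs.

This reasoning depends on myopia. A forward-looking agent might distort its early decisions to obtain a larger final subsidy, and our results do not cover that case.

## 6 Conclusion

When an interested party can offset an LP agent's costs during exploration, $O(s\log m)$ rounds per bit suffice for any goal. This is optimal up to logarithmic factors on every two-level polytope. With unrestricted changes, the worst case over all polytopes is asymptotically $d/\log_2d$ rounds per bit. It remains open to characterize $\rho(P)$ beyond two-level polytopes, to attain the bound of Theorem 3 in polynomial time, and to identify which smaller sets of changes preserve these gains.
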